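# Few Dual Vectors Suffice: Exponentially Accurate Policy Mixtures for Constrained Convex MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods solve a constrained convex Markov decision process (MDP) by mixing policies, each of which is greedy for one linear cost. We ask how many such policies an $\epsilon$-accurate solution must contain. The known general bounds are $O(\epsilon^{-2})$ and the embedding dimension plus one. We show that with $A$ actions the answer is logarithmic in $1/\epsilon$, even when the state space and the embedding dimension are infinite. For Low-rank MDPs of rank $d$ and horizon $H$, we determine the worst-case error of $N$ policies up to absolute constants in the prefactor and the exponent. In particular, about $dAH\ln(1/\epsilon)$ policies suffice, and the leading constant is asymptotically exact. For Kernelized Nonlinear Regulators, $O\big(\log(1/\epsilon)(\log\log(H/\epsilon))^{\log_2A}\big)$ policies suffice, with a constant that depends only on $A$ and the noise level. The proofs rest on a Carathéodory theorem in which the asymmetry of faces replaces dimension. As a consequence, both models can be learned with $\tilde O(\sqrt T)$ regret and violation using polylogarithmically many distinct policies.

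## 1 Introduction

An agent that must respect constraints usually has to randomize, while value iteration returns deterministic policies. The standard remedy is to keep a list of policies and draw one at the start of each episode. Every policy on the list has to be stored and tested, so the length of the list matters (Cai et al., 2021).

Li et al. (2023) introduced the constrained convex MDP (C²MDP), whose objective and constraint are convex functions of a kernel embedding of the visitation measure. Their algorithm, VPDPO, uses Lagrangian and Fenchel duality to produce one dual vector per episode and plays a policy that is greedy for it. In Kernelized Nonlinear Regulators (KNRs) and Low-rank MDPs, the mixture of these $T$ policies has error $\tilde O(T^{-1/2})$. Accuracy $\epsilon$ thus comes with a list of about $\epsilon^{-2}$ policies.

Carathéodory's theorem shortens the list to $k+1$ for a $k$-dimensional embedding. This gives nothing for an infinite-dimensional kernel, and little when there are many constraints. Three obstacles stand in the way of a better bound.

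(i) For general convex sets, the dimension-free bound $\epsilon^{-2}$ is optimal. Known exponential rates need an interior target or good conditioning, and a C²MDP guarantees neither.

(ii) Rounding a randomized policy state by state gives deterministic policies, but these need not be greedy for any dual vector.

(iii) Changing one action changes all later state distributions, and the resulting density ratios can grow like $A^H$.

This leads to the question:

*How many dual vectors does the solution of a constrained convex MDP need?*

We answer it for both transition models of Li et al. (2023).

- For (i), we show that if every face of the set of embeddings has bounded asymmetry, then every target contains a fixed fraction of one extreme point. Removing that fraction repeatedly gives exponential convergence.
- For (ii), we observe that these faces are the embedding sets of MDPs with restricted actions. The extreme points we extract are limits of greedy policies, however the planner breaks ties.
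- For (iii), we bound the asymmetry by $dAH$ in Low-rank MDPs. In KNRs, we show that density ratios have triply exponentially small tails, which almost eliminates the horizon.

| Setting | Policies that suffice | Policies needed in the worst case |
|---|---|---|
| General bounds known before | $O(\min\{k,\epsilon^{-2}\})$ | |
| Low-rank MDP (Theorem 11) | $\lceil dAH\ln(6/\epsilon)\rceil$ | $\Omega(dAH\log(1/\epsilon))$ for small $\epsilon$ |
| KNR (Theorem 8) | $O_{\sigma,A}\big(\log\frac1\epsilon\,(\log\log\frac H\epsilon)^{\log_2A}\big)$ | $(A-1-o(1))\ln(1/\epsilon)$ |

The results also apply to uniform mixtures. In a known Low-rank MDP, a schedule of $T$ greedy policies attains regret and violation $O(\sqrt{dAH})$ for every $T$, and this is optimal. The corresponding optimization term of VPDPO grows like $\sqrt T$. All our bounds concern the size of the solution. We make no claim about the time needed to find it.

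### 1.1 Related Works

**Mixed policies.** Bounds that are linear in the number of constraints are classical (Feinberg and Shwartz, 1996) and have recently been extended to nonstationary Borel models (arXiv:2612.38091). Abbeel and Ng (2004) apply Carathéodory's theorem to apprenticeship learning. Cai et al. (2021) maintain $k+1$ policies and show that this is optimal in the worst case over all MDPs. In atomless models, suitable deterministic policies can replace randomized ones (Feinberg and Piunovskiy, 2002), but a given planner need not return those policies.

**Approximate Carathéodory theorems.** Mirrokni et al. (2017) prove that the rate $\epsilon^{-2}$ is tight. Faster rates are known for interior targets and uniformly convex sets (Combettes and Pokutta, 2023), and in terms of the pyramidal width of a polytope (Lacoste-Julien and Jaggi, 2015). Rank and noise level control none of these quantities. For infinite-dimensional kernels the interior condition typically fails altogether (Bach et al., 2012).

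**Flow decomposition.** The closest precedent concerns flows in directed acyclic graphs, which correspond to deterministic MDPs. Cáceres et al. (2022) and Grigorjew et al. (2024) decompose an integer flow into a number of paths bounded by a hereditary width times a logarithm. Our parameter plays the role of their width, and repeatedly removing a heavy path is a standard idea there. Geometric splitting also appears in minimum-entropy coupling (Li, 2021), a one-step problem. These works treat neither stochastic transitions nor the requirement that components be greedy for a prescribed embedding.

**Coverage and rare updates.** Barycentric spanners (Awerbuch and Kleinberg, 2008) give policy covers in Low-rank MDPs (Huang et al., 2023). We use them on every face. Our online application combines the new decompositions with optimistic convex planning (Brantley et al., 2020) and rare model updates (Abbasi-Yadkori et al., 2011; Kong et al., 2021).

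### 1.2 Notations

Let $[n]=\{1,\dots,n\}$, and let $\mathcal B$ be the closed unit ball of a Hilbert space. Inequalities between measures hold setwise. For a signed measure $\nu$, we write $\nu_+$ for its positive part and $|\nu_+|$ for the mass of that part. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. The letters $c,C$ denote positive absolute constants.

## 2 Background

### 2.1 MDP Setting

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ has finite size $A\ge2$, and the horizon is $H$. The initial state $s_1$ is fixed and the transition kernels are $P_1,\dots,P_{H-1}$. Policies may be randomized and history dependent, so mixtures are policies. Under $\pi$, let $x_h^\pi$ be the law of $(s_h,a_h)$ and $p_h^\pi$ the law of $s_h$.

A *flow of mass $m$* is a family of nonnegative measures $x_h$ on $\mathcal S\times\mathcal A$ in which $x_1$ has state marginal $m\delta_{s_1}$ and $x_{h+1}$ has state marginal $x_hP_h$. By induction on $h$, every such flow equals $mx^\rho$, where $\rho_h(\cdot\mid s)$ is the conditional law of the action under $x_h$.

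### 2.2 Constrained Convex MDP

**Definition 1 (Kernel Embedding).** Given bounded measurable maps $\psi_h$ from $\mathcal S\times\mathcal A$ to a separable Hilbert space $\mathcal H$, set
$$\Psi^\pi=\mathbb E_\pi\sum_{h=1}^H\psi_h(s_h,a_h),\qquad \mathcal V=\{\Psi^\pi:\pi\text{ a policy}\}.$$

The stacked embedding of Li et al. (2023) is the case in which different steps use orthogonal subspaces. The C²MDP is to minimize $f(\Psi^\pi)$ subject to $g(\Psi^\pi)\le0$.

**Assumption 2.** The problem is feasible, and $f,g$ are convex and 1-Lipschitz. Under every policy, $\|\sum_h\psi_h(s_h,a_h)\|\le1$ almost surely.

The last condition is a normalization: stacked features of norm at most $B$ satisfy it after division by $B\sqrt H$. We do not assume Slater's condition. With $\Psi^*$ an optimal embedding and $\bar\Psi=T^{-1}\sum_t\Psi^{\pi_t}$, the performance measures are
$$\operatorname{Regret}(T)=T\big(f(\bar\Psi)-f(\Psi^*)\big),\qquad\operatorname{Violation}(T)=Tg(\bar\Psi).$$

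**Definition 3 (Greedy Policy).** A *planner* assigns to each dual vector $\theta\in\mathcal H$ a policy $\pi_\theta$ that minimizes $\langle\theta,\Psi^\pi\rangle$. The policies $\pi_\theta$ are called *greedy*.

Our upper bounds hold for every planner. Our lower bounds hold for value iteration with ties broken in a fixed order. A mixture within $\epsilon$ of $\Psi^*$ has suboptimality and violation at most $\epsilon$. Conversely, the objective $f=\|\cdot-w\|$ makes any $w\in\mathcal V$ the optimum. We therefore study the approximation of an arbitrary target $w\in\mathcal V$.

### 2.3 Examples of the Underlying Transition Models

**Kernelized Nonlinear Regulator** (Kakade et al., 2020). States and features lie in $\mathbb R^d$, and
$$s_{h+1}=W^*\phi(s_h,a_h)+\mathcal N(0,\sigma^2I),$$
where $\phi$ is known, $\|\phi\|\le1$ and $\|W^*\|_2\le1$.

**Low-rank MDP** (Agarwal et al., 2020). The kernels factor as $P_h(\cdot\mid s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$. Here $\phi_h$ is a bounded map into $\mathbb R^d$ and $\mu_h$ is a vector of $d$ finite signed measures.

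In neither model is $\psi$ assumed to be related to $\phi$. Finiteness of $\mathcal A$ is essential, since already for $H=1$ the set $\mathcal V$ can be a simplex with $A$ vertices.

## 3 Main Algorithm

### 3.1 Reformulation: Faces and Centers

A *restriction* $\mathfrak a$ specifies, measurably, a nonempty set $\mathfrak a_h(s)\subseteq\mathcal A$ for each step and state. A policy is *allowed* if $a_h\in\mathfrak a_h(s_h)$ almost surely for all $h$. Let $\mathcal V(\mathfrak a)$ be the set of embeddings of allowed policies.

**Proposition 4 (Faces).** Each $\mathcal V(\mathfrak a)$ is convex and compact. For each $\theta$, the minimizers of $\langle\theta,\cdot\rangle$ over $\mathcal V(\mathfrak a)$ form the set $\mathcal V(\mathfrak a^\theta)$ for some restriction $\mathfrak a^\theta$.

*Proof.* See Appendix A. ∎

**Definition 5 (Centered MDP).** Let $D\ge2$ be an integer and $\eta\ge0$. The MDP is *$(D,\eta)$-centered* if every restriction $\mathfrak a$ has a *center* $z\in\mathcal V(\mathfrak a)$ such that
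$$Dz\in v+(D-1)\mathcal V+\eta\mathcal B\qquad\text{for all }v\in\mathcal V(\mathfrak a).$$

For $\eta=0$, this says that the center can be written as a mixture giving weight $1/D$ to any allowed policy we choose. It holds whenever every face has Minkowski asymmetry at most $D-1$.

A sufficient condition for $\eta=0$ is that each restriction has an allowed policy $\gamma$ with
$$x_h^\pi\le Dx_h^\gamma\qquad\text{for all allowed }\pi\text{ and all }h.\tag{1}$$
Indeed, $Dx^\gamma-x^\pi$ is then a flow of mass $D-1$. Choosing allowed actions uniformly gives (1) with $D=A^H$ in every MDP. Sections 4.2 and 4.4 obtain much smaller values.

### 3.2 Solution: Descent and Peeling

Algorithm 1 finds one greedy policy that can take weight $1/D$ in a given target. It resembles the usual proof of Carathéodory's theorem, except that rays start from centers instead of vertices, as in a barycentric subdivision. We state it for finite-dimensional $\mathcal H$. In general it is run on a finite-dimensional projection.

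> **Algorithm 1: Facial Descent**
>
> **Input:** target $w\in\mathcal V$ and tolerance $\xi>0$.
> 1. Let $\mathfrak a$ allow all actions, and set $b\leftarrow w$.
> 2. While $\mathcal V(\mathfrak a)$ has more than one point:
>    - Let $z$ be its center. Move $b$ to the last point of $\mathcal V(\mathfrak a)$ on the ray from $z$ through $b$. If $b=z$, move it to any relative boundary point.
>    - Choose $\theta$ so that $\langle\theta,\cdot\rangle$ is nonconstant on $\mathcal V(\mathfrak a)$ and minimized there at $b$. Set $\mathfrak a\leftarrow\mathfrak a^\theta$.
> 3. Return a dual vector whose minimizer over $\mathcal V$ is unique and within $\xi$ of $b$.

Algorithm 2 removes such policies one at a time. It approximates what remains with the classical approachability rule of Blackwell (1956).

> **Algorithm 2: Peeling**
>
> **Input:** target $w\in\mathcal V$ and budget $N$. Set $n=\min\{N,D\}$ and $r=1$.
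> 1. Repeat $N-n$ times:
>    - Obtain $\theta$ from Algorithm 1, and give $\pi_\theta$ weight $r/D$.
>    - Replace $w$ by the projection of $(Dw-\Psi^{\pi_\theta})/(D-1)$ onto $\mathcal V$, and set $r\leftarrow(1-1/D)r$.
> 2. Set $\theta\leftarrow0$. Repeat $n$ times: give $\pi_\theta$ weight $r/n$, and set $\theta\leftarrow\theta+\Psi^{\pi_\theta}-w$.

## 4 Theoretical Results

We first analyze the algorithms in any centered MDP, and then treat the two transition models.

**Lemma 6 (Heavy Greedy Policy).** Suppose that the MDP is $(D,\eta)$-centered, and let $\eta'>\eta$. For every $w\in\mathcal V$ there are $\theta\in\mathcal H$ and $w'\in\mathcal V$ with
$$\|Dw-\Psi^{\pi_\theta}-(D-1)w'\|\le\eta'.$$

*Proof.* Fix $\xi>0$. Since $\mathcal V$ is compact, some finite-rank orthogonal projection $\Pi$ moves each of its points by at most $\xi$. Write $F=\Pi\mathcal V$ and $F(\mathfrak a)=\Pi\mathcal V(\mathfrak a)$. By Proposition 4, applied to $\theta$ in the range of $\Pi$, each exposed face of $F(\mathfrak a)$ has the form $F(\mathfrak a^\theta)$. For $v\in F$, define
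$$K_v=\{b: Db\in v+(D-1)F+\eta\mathcal B\}.$$
This set is convex and contains $v$.

We claim that each $b\in F(\mathfrak a)$ lies in $K_v$ for some extreme point $v$ of $F(\mathfrak a)$. We use induction on the dimension of $F(\mathfrak a)$. In dimension zero, take $v=b$.

Otherwise, let $z$ be the center of $\mathfrak a$. The point $b$ lies on a segment from $\Pi z$ to a relative boundary point $b'$ of $F(\mathfrak a)$. This point $b'$ belongs to an exposed face of smaller dimension. By induction, $b'\in K_v$ for an extreme point $v$ of that face, and $v$ is also extreme in $F(\mathfrak a)$. Definition 5 gives $\Pi z\in K_v$ for the same $v$. Convexity of $K_v$ proves the claim.

Apply the claim to $\Pi w\in F$. In a finite-dimensional compact convex set, every extreme point is a limit of exposed points (Straszewicz's theorem; Rockafellar, 1970, Theorem 18.6). Hence some $\theta$ in the range of $\Pi$ has a unique minimizer $v'$ over $F$ with $\|v'-v\|\le\xi$. Every planner must satisfy $\Pi\Psi^{\pi_\theta}=v'$. Thus, for some $w'\in\mathcal V$,
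$$\|\Pi(Dw-\Psi^{\pi_\theta}-(D-1)w')\|\le\eta+\xi.$$
Removing $\Pi$ adds at most $2D\xi$. Take $\xi$ small enough. ∎

The weight $1/D$ and the error $\eta$ do not deteriorate along the descent. This is why the dimension disappears.

**Lemma 7 (Peeling).** Suppose that the MDP is $(D,\eta)$-centered. Let $\eta'>\eta$ and $w\in\mathcal V$.

(a) For every $N\ge1$, some mixture $\hat\pi$ of at most $N$ greedy policies satisfies
$$\|\Psi^{\hat\pi}-w\|\le\frac{2e^{1-N/D}}{\sqrt{\min\{N,D\}}}+\eta'.$$

(b) For every $T\ge1$, there are greedy policies $\pi_1,\dots,\pi_T$, at most $D(1+\ln T)$ of them distinct, with
$$\Big\|\sum_{t=1}^T\Psi^{\pi_t}-Tw\Big\|\le2\sqrt{\min\{T,D\}}+T\eta'.$$

(c) Given any $w_1,w_2,\ldots\in\mathcal V$, one can choose a greedy $\pi_t$ knowing only $w_1,\dots,w_t$ so that $\|\sum_{t\le T}(\Psi^{\pi_t}-w_t)\|\le2D+T\eta$ for all $T$.

*Proof.* In Step 2 of Algorithm 2, we have $\langle\theta,\Psi^{\pi_\theta}-w\rangle\le0$ and $\|\Psi^{\pi_\theta}-w\|\le2$. Each update therefore increases $\|\theta\|^2$ by at most 4. So for any target $w$ and any $n$, there are $n$ greedy embeddings whose sum is within $2\sqrt n$ of $nw$.

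(a) Apply Lemma 6 successively $N-n$ times, where $n=\min\{N,D\}$. This gives
$$w=\sum_{j=1}^{N-n}\lambda_j(\Psi^{\pi_{\theta_j}}+e_j)+(1-1/D)^{N-n}w',\qquad\lambda_j=\tfrac1D(1-\tfrac1D)^{j-1},$$
with $w'\in\mathcal V$ and $\|e_j\|\le\eta'$. Approximate $w'$ within $2/\sqrt n$ by $n$ more policies, and use $(1-1/D)^{N-n}\le e^{1-N/D}$.

(b) Suppose that $R\ge D$ episodes remain and their target is $w$. Put $q=\lfloor R/D\rfloor$. By Lemma 6, $Rw$ is within $q\eta'$ of
$$q\Psi^{\pi_\theta}+\big[q(D-1)w'+(R-qD)w\big].$$
The bracket belongs to $(R-q)\mathcal V$. Play $\pi_\theta$ for $q$ episodes and continue with the bracket.

Since $q\ge(R-D+1)/D$, each step multiplies $R-D+1$ by at most $1-1/D$. After at most $D\ln T+1$ steps, fewer than $D$ episodes remain. Fill them as in the first paragraph.

(c) Start from any $b_0\in\mathcal V$. Lemma 6 gives $\pi_t$ and $b_t\in\mathcal V$ with
$$(D-1)b_{t-1}+w_t=\Psi^{\pi_t}+(D-1)b_t+e_t,\qquad\|e_t\|\le\eta+2^{-t}.$$
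Sum over $t$ and use $\|b_T-b_0\|\le2$. ∎

### 4.1 Analysis of the KNR Case

For $\eta\in(0,1)$, set
$$\kappa=\max\{1,32/\sigma^2\},\qquad D(\eta)=\Big\lceil4Ae^{2\kappa}\big(\log_2\ln(8H/\eta)\big)^{\log_2A}\Big\rceil.$$

**Theorem 8.** In a KNR, for every $w\in\mathcal V$ and $\epsilon\in(0,1)$, some mixture of at most $\lceil D(\epsilon/4)\ln(12/\epsilon)\rceil$ greedy policies has embedding within $\epsilon$ of $w$. Conversely, for fixed $\sigma$, $A$ and $H\ge2$, the worst-case number of greedy policies needed is at least $(A-1-o(1))\ln(1/\epsilon)$ as $\epsilon\to0$.

The upper bound involves none of the dimensions of the state, of $\phi$, or of $\psi$.

### 4.2 Proof of Theorem 8

Fix a restriction. Let $u$ choose allowed actions uniformly, and let $\pi$ be any allowed policy. Only its flow matters, so we may assume that $\pi$ is Markov and uses allowed actions at every state. Write $p_h=p_h^\pi$ and $q_h=p_h^u$.

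A direct Gaussian estimate bounds $p_h/q_h$ only by $\exp(O(\sqrt{\log(1/\eta)}))$ outside an event of probability $\eta$. We improve it by iteration. At the price of a factor $A$, the exceptional mass can be passed through one more Gaussian transition, after which $q_{h+1}$ absorbs nearly all of it.

**Lemma 9 (Density Ratio Tail).** For all $h\in[H]$ and integers $j\ge0$,
$$\big|(p_h-2A^je^{2\kappa}q_h)_+\big|\le\exp\big(-\kappa\,2^{2^{j+1}}\big).$$

*Proof.* Let $\mathcal G$ be the set of mixtures of $\mathcal N(m,\sigma^2I)$ with $\|m\|\le1$. It contains $p_h$ and $q_h$ for $h\ge2$.

For two such Gaussians, the log-likelihood ratio has law $\mathcal N(\Delta^2/2,\Delta^2)$ under the first, where $\Delta\le2/\sigma$. For $t\ge\kappa\ge8\Delta^2$, it exceeds $t$ with probability at most $e^{-t^2/\kappa}$. Averaging over both means gives
$$|(p-e^tq)_+|\le e^{-t^2/\kappa}\qquad\text{for }p,q\in\mathcal G,\ t\ge\kappa.\tag{2}$$

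Put $t_j=\kappa2^{2^j}$, so that $t_{j+1}=t_j^2/\kappa$. Put $R_0=e^{2\kappa}$ and $R_{j+1}=AR_j+1$, so that $R_j\le2A^je^{2\kappa}$. We show by induction on $j$ that
$$|(p_h-R_jq_h)_+|\le e^{-t_{j+1}}\qquad\text{for all }h.$$
For $h=1$ the left side is zero. For $j=0$ and $h\ge2$, the claim is (2).

Suppose it holds for $j$, and write $t=t_{j+1}$. Push the inequality $p_h\le R_jq_h+(p_h-R_jq_h)_+$ through $\pi_h$ and $P_h$. Since $\pi_h\le Au_h$, there is $\nu\in\mathcal G$ with
$$p_{h+1}\le AR_jq_{h+1}+e^{-t}\nu\le(AR_j+1)q_{h+1}+e^{-t}(\nu-e^tq_{h+1})_+.$$
By (2), the last term has mass at most $e^{-t^2/\kappa}=e^{-t_{j+2}}$. ∎

**Lemma 10 (Center of a KNR).** A KNR is $(D(\eta),\eta)$-centered for every $\eta\in(0,1)$, with center $\Psi^u$.

*Proof.* Set $L=\ln(8H/\eta)$, $j=\lfloor\log_2\log_2L\rfloor$ and $R=2A^je^{2\kappa}$. Then $D=D(\eta)\ge2AR$, and Lemma 9 gives $|(p_h-Rq_h)_+|\le e^{-L}$.

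Let $E_h$ be a positive set in a Hahn decomposition of $p_h-2Rq_h$, with $E_1=\varnothing$. Then
$$p_h(E_h)\le2(p_h-Rq_h)(E_h)\le2e^{-L}.$$
Let $y_h$ be the law of $(s_h,a_h)$ under $\pi$, restricted to the event that $s_i\notin E_i$ for all $i\le h$. We have $y_h\le2ARx_h^u\le Dx_h^u$.

Let $\rho_h$ be the conditional action law of the nonnegative measure $Dx_h^u-y_h$. Let $\pi'$ follow $\pi$ until the first step with $s_h\in E_h$, and follow $\rho$ from that step on. We claim that
$$Dx_h^u-y_h=(x_h^{\pi'}-y_h)+(D-1)x_h^\rho.$$
Both sides have conditional action law $\rho_h$, so it suffices to compare state marginals. These agree at $h=1$. If the identity holds at $h$, cancelling $y_h$ and applying $P_h$ shows that they agree at $h+1$.

Hence $D\Psi^u=\Psi^{\pi'}+(D-1)\Psi^\rho$. The trajectories of $\pi$ and $\pi'$ can be coupled to agree except with probability $2He^{-L}$. Therefore $\|\Psi^{\pi'}-\Psi^\pi\|\le4He^{-L}\le\eta$. ∎

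The upper bound in Theorem 8 now follows from Lemma 7(a) with $\eta=\epsilon/4$ and $\eta'=\epsilon/2$. The lower bound is proved in Appendix B.

### 4.3 Analysis of the Low-rank MDP Case

Let $\epsilon_N$ be the supremum of the distance from a target to the mixtures of $N$ greedy policies. The supremum is over Low-rank MDPs with parameters $(d,A,H)$, normalized embeddings, planners and targets. Set
$$D=1+(A-1)\big(1+d(H-1)\big)\le dAH,$$
$$M=(A-1)\big\lfloor(d-1)(1-1/A)\big\rfloor\big(H-\lceil\log_Ad\rceil\big).$$

**Theorem 11.** The upper bounds on errors below hold for all $d,A,H$. The lower bounds hold when $d\ge3$ and $H\ge2\lceil\log_Ad\rceil$, even if arbitrary deterministic policies may be used.

(a) For every $N\ge1$,
$$\frac{c\,e^{-CN/D}}{\sqrt{\min\{N,D\}}}\le\epsilon_N\le\frac{6\,e^{-N/D}}{\sqrt{\min\{N,D\}}}.$$

(b) As $N\to\infty$, we have $\epsilon_N\ge e^{-(1+o(1))N/M}$.

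(c) For every $T$, some sequence of $T$ greedy policies, at most $D(1+\ln T)$ of them distinct, has regret and violation at most $3\sqrt D$. For every $T\ge D$, some instance forces regret at least $\sqrt D/8$.

Part (a) shows that the general rate $N^{-1/2}$ is correct up to $N\approx dAH$, after which convergence becomes exponential. Both $M/(dAH)$ and $D/(dAH)$ tend to one as $d$, $A$ and $H/\lceil\log_Ad\rceil$ grow. So (a) and (b) also identify the leading constant in $N\approx dAH\ln(1/\epsilon)$.

### 4.4 Proof of Theorem 11

**Lemma 12 (Center of a Low-rank MDP).** A Low-rank MDP is $(D,0)$-centered.

*Proof.* Fix a restriction. The laws $p_h^\pi$ of allowed policies span a space of dimension $r_h$, where $r_1=1$ and $r_h\le d$. For $h\ge2$ they form a compact set, by Proposition 4 applied to the feature $\phi_{h-1}$.

Choose $r_h$ of these laws, $p^{h,1},\dots,p^{h,r_h}$, whose determinant has the largest absolute value. By Cramer's rule they form a barycentric spanner: every other law is a combination of them with coefficients in $[-1,1]$. Since they are nonnegative,
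$$p_h^\pi\le\sum_{i=1}^{r_h}p^{h,i}\qquad\text{for every allowed }\pi.\tag{3}$$

Put $D_0=1$ and $D_h=D_{h-1}+(A-1)r_h$. We construct allowed policies $\gamma_h$ such that $x_i^\pi\le D_hx_i^{\gamma_h}$ for all $i\le h$ and all allowed $\pi$.

Let $\gamma_0$ be any allowed policy. The policy $\gamma_h$ selects $\gamma_{h-1}$ with probability $D_{h-1}/D_h$, and each of the $r_h$ spanner policies with probability $(A-1)/D_h$. It follows its selection before step $h$. From step $h$ on, it chooses allowed actions uniformly.

For $i<h$, the required bound follows from $D_hx_i^{\gamma_h}\ge D_{h-1}x_i^{\gamma_{h-1}}$. For step $h$, pushing the induction hypothesis through $P_{h-1}$ gives $p_h^\pi\le D_{h-1}p_h^{\gamma_{h-1}}$. This also holds trivially for $h=1$. Together with (3),
$$D_hp_h^{\gamma_h}=D_{h-1}p_h^{\gamma_{h-1}}+(A-1)\sum_ip^{h,i}\ge Ap_h^\pi.$$
Each allowed action has probability at least $1/A$ at step $h$, so $D_hx_h^{\gamma_h}\ge x_h^\pi$. Since $D_H\le D$, the policy $\gamma_H$ satisfies (1). ∎

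Lemma 7, with $\eta'$ sufficiently small, gives all the upper bounds in Theorem 11.

The lower bounds exploit the fact that one list of weights must serve all states at once. Fix integers $m,J\ge1$. Let $e_{i,j,a}$ be orthonormal vectors indexed by a branch $i\in[m]$, a context $0\le j<J$ and an action $a\in[A]$. Call a vector *pure* if it equals $J^{-1}\sum_je_{i,j,a(j)}$ for some branch $i$ and some map $a(\cdot)$.

**Lemma 13 (Many Scales).** Let $1\le b\le A-1$, $\zeta\in(0,1/2]$ and $J=1+\lfloor N/(\zeta(1-\zeta)^4mb)\rfloor$. Some convex combination of pure vectors has distance at least
$$\frac{\zeta^2}{2J\sqrt{mb}}\exp\Big(-\frac{N}{(1-\zeta)^5mb}\Big)$$
from every nonnegative combination of at most $N$ pure vectors.

Appendix B proves this lemma and realizes $M/(A-1)$ branches in an MDP of rank $d$.

### 4.5 Applications to Concrete Examples

The first application needs no bound on the number of objectives.

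**Corollary 14 (Multi-objective MDP).** Consider a Low-rank MDP with $I<\infty$ bounded cost functions, each with episode total in $[0,1]$, and let $\epsilon\in(0,1)$. The $I$ values of any policy can be matched simultaneously within $\epsilon$ by a mixture of at most $1+\lceil D\ln(2/\epsilon)\rceil$ policies, each optimal for a linear combination of the costs.

*Proof.* Let $\psi_h$ be the cost vector divided by $\sqrt I$. Peel $\lceil D\ln(2/\epsilon)\rceil$ times as in Lemma 7(a), with $\eta'=\epsilon/(2\sqrt I)$. The remaining weight is at most $\epsilon/2$. Giving it to any greedy policy changes each value by at most $\epsilon/2$. ∎

For apprenticeship learning in a known Low-rank MDP, apply Lemma 7(c) with every $w_t$ equal to the expert's embedding. This gives one sequence of greedy policies whose running average is within $2dAH/T$ of the expert at every time $T$, for any normalized kernel.

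Finally, we return to the online problem of Li et al. (2023). For Low-rank MDPs we use their sampling protocol. In round $t$, for each $h<H$, the agent rolls in with $\pi_t$ to step $h$ and observes the outcome of a uniform action. As in their work, performance is measured on the policies $\pi_t$, and these are the policies we count.

**Theorem 15 (Online Learning with Few Policies).** Let $T\ge2$, and suppose that the normalization in Assumption 2 holds in every candidate model. There is an algorithm that plays only greedy policies of estimated models and satisfies the following with probability at least $1-\delta$.

(a) In an unknown KNR, regret and violation are $\tilde O(\sqrt{d(d+H)T})$. The number of distinct policies is $O\big(d\log^2T\,(\log\log(8HT))^{\log_2A}\big)$. The constants depend on $\sigma$ and $A$.

(b) In an unknown Low-rank MDP whose kernels belong to a known finite class $\mathcal M$ of rank-$d$ kernels, regret and violation are $\tilde O\big(\sqrt{dAH^3T\ln(2|\mathcal M|)}+d^2AH^2\big)$. The number of distinct policies is $O(d^2AH^2\log^2(dT))$.

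*Proof.* See Appendix C. ∎

Some growth with $T$ is unavoidable. By Theorem 11(a), using fewer than $cD\ln T$ deterministic policies forces worst-case regret $\Omega(T^{3/4}/\sqrt D)$, even when the model is known.

## 5 Conclusion

With finitely many actions, the solution of a constrained convex MDP needs only logarithmically many dual vectors, regardless of the embedding dimension. For Low-rank MDPs we determined the whole trade-off between accuracy and the number of policies. For KNRs with fixed $A$ and $\sigma$, our bounds differ by a power of $\log\log(H/\epsilon)$, and we do not know whether this factor is necessary. The optimal number of policies in online learning, and the computational cost of finding short mixtures, also remain open.

## Appendix A. Proof of Proposition 4

Let $u$ be uniform on all of $\mathcal A$. Every policy satisfies $x_h^\pi\le A^Hx_h^u$. The densities of allowed flows of mass one therefore form a bounded convex subset of $\bigoplus_hL^2(x_h^u)$. This subset is closed, because $L^2$ convergence implies convergence in total variation, which preserves the flow equations and the restriction. It is thus weakly compact.

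The operator $(r_h)_h\mapsto\sum_h\int r_h\psi_h\,dx_h^u$ is Hilbert–Schmidt, since the $\psi_h$ are bounded. It is therefore compact, and the image $\mathcal V(\mathfrak a)$ is convex and norm compact.

Let $Q_h,V_h$ be the optimal value functions of the restricted MDP with costs $\langle\theta,\psi_h\rangle$. For an allowed policy, telescoping gives
$$\langle\theta,\Psi^\pi\rangle-V_1(s_1)=\sum_h\mathbb E_\pi\big[Q_h(s_h,a_h)-V_h(s_h)\big].$$
Every integrand is nonnegative. The sum vanishes exactly when $\pi$ is allowed by $\mathfrak a_h^\theta(s)=\arg\min_{a\in\mathfrak a_h(s)}Q_h(s,a)$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 13

Put $u_j=(1-\zeta)^j/(2b)$. The target chooses a branch uniformly. In context $j$, it takes each action $a\le b$ with probability $u_j$, and takes action $A$ otherwise. Its $(i,j,a)$ coordinate is $u_j/(mJ)$ for $a\le b$.

Consider a nonnegative combination of at most $N$ pure vectors, and write its weights as $\omega_n/m$. Its $(i,j,a)$ coordinate is $X_{ija}/(mJ)$, where $X_{ija}$ is the sum of $\omega_n$ over components that use branch $i$ and take action $a$ in context $j$. For $a\le b$, call the coordinate *accurate* if $|X_{ija}-u_j|<\zeta u_j$. Call a branch *good* if each of its contexts has at least $(1-\zeta)b$ accurate coordinates.

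Suppose that a good branch has $k$ components. Let $S_j$ be the sum of those of their weights $\omega_n$ that are below $(1+\zeta)u_j$. Only these weights can contribute to accurate coordinates in context $j$, and each contributes to at most one. Hence $S_j\ge(1-\zeta)^2bu_j$.

For any $\omega>0$, summing a geometric series gives
$$\sum_{j:\,\omega<(1+\zeta)u_j}\frac{\omega}{u_j}\le\frac{1+\zeta}{\zeta}.$$
It follows that $J(1-\zeta)^2b\le\sum_jS_j/u_j\le k(1+\zeta)/\zeta$. By the choice of $J$,
$$k\ge Jb\zeta(1-\zeta)^3>\frac{N}{(1-\zeta)m}.$$

So fewer than $(1-\zeta)m$ branches are good, and at least $\zeta^2mb$ coordinates are inaccurate. Each has error at least $\zeta u_{J-1}/(mJ)$. The distance is therefore at least $\zeta^2(1-\zeta)^{J-1}/(2J\sqrt{mb})$. Finally, use $1-\zeta\ge e^{-\zeta/(1-\zeta)}$. ∎

### B.2 Lower Bounds in Theorem 11

Build a rooted tree with $n_h=\min\{A^{h-1},d-1\}$ nodes on level $h\in[H]$. For $h<H$, let $\lceil n_{h+1}/A\rceil$ of these nodes be the parents of the next level, each with at most $A$ children. All other nodes are leaves. Each level $h>\lceil\log_Ad\rceil$ has at least $\lfloor(d-1)(1-1/A)\rfloor$ leaves, so there are at least $M/(A-1)$ leaves in total.

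An internal node is a single state, whose actions select its children. A leaf consists of $J$ context states and is entered uniformly at random. Every action at a leaf leads to an absorbing state, as does every action at a state that is not on the current level. Each step has at most $d$ distinct next-state distributions, so the rank is at most $d$.

Use $m$ of the leaves as branches. Assign the feature $e_{i,j,a}$ to action $a$ in context $j$ of branch $i$, and let all other features be zero. Every trajectory has feature norm at most one. Every deterministic policy has a pure or zero embedding, and every pure vector is attained. Lemma 13 therefore applies.

Taking $b=A-1$ and $m=M/(A-1)$ gives
$$\limsup_{N\to\infty}\frac{\ln(1/\epsilon_N)}{N}\le\frac1{(1-\zeta)^5M}.$$
Letting $\zeta\to0$ proves (b).

For (a), take $\zeta=1/2$. Then $J\le e^{32N/(mb)}$, so $\epsilon_N\ge e^{-64N/(mb)}/(8\sqrt{mb})$. The hypotheses imply $D/16\le M\le D$. If $N\ge M$, use $mb=M$. If $N<M$, use $b=\min\{N,A-1\}$ and $m=\lfloor N/b\rfloor$, for which $N/2\le mb\le N$. Both cases give the stated bound.

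For (c), take $J=1$ and $m=M/(A-1)$. Let the target $w$ give probability $1/(2T)$ to each of the $M$ pairs $(i,a)$ with $a<A$, and put the remaining probability on action $A$. Any sum of $T$ deterministic embeddings has integer coordinates. For $f=\|\cdot-w\|$ and $g=0$, the regret is thus at least $\sqrt M/2\ge\sqrt D/8$. ∎

### B.3 Lower Bound in Theorem 8

Take $W^*=0$, and divide the state space into $J$ cells of equal Gaussian measure. Set $\psi_2(s,a)=e_{1,j,a}$ on cell $j$, and let all other features be zero. Value iteration with a fixed tie-breaking order takes a constant action on each cell at step 2, so every greedy embedding is pure. Apply Lemma 13 with $m=1$ and $b=A-1$, and let $\zeta\to0$ as above. ∎

## Appendix C. Proof of Theorem 15

The algorithm runs in phases. At the start of a phase it forms a confidence set $\mathcal C$. It chooses $P\in\mathcal C$ and $w\in\mathcal V_P$ to minimize $f(w)$ within $1/T$, subject to $g(w)\le0$. By Theorem 8 or 11, it approximates $w$ within $1/T$ by $N$ greedy policies of $P$, with weights $\lambda_i$.

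In the $n$-th round of the phase, it plays the policy maximizing $n\lambda_i-n_i$, where $n_i$ counts earlier plays in the phase. The maximum is positive. After each round, the updated deficits therefore exceed $-1$ and sum to zero, so their absolute values sum to at most $2N$.

Suppose there are $K$ phases, so at most $KN$ policies are used. Suppose also that the true model $P^*$ always lies in $\mathcal C$. Every chosen $w$ then satisfies $f(w)\le f(\Psi^*)+1/T$ and $g(w)\le0$. With $P^t$ the model used in round $t$, convexity and the Lipschitz property give
$$\max\{\operatorname{Regret}(T),\operatorname{Violation}(T)\}\le2+2KN+\mathcal E,\qquad\mathcal E=\sum_t\|\Psi_{P^t}^{\pi_t}-\Psi_{P^*}^{\pi_t}\|.\tag{4}$$

We use the following concentration bounds. Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Both $\exp\sum(X_t-2\bar X_t)$ and $\exp\sum(\bar X_t/2-X_t)$ are supermartingales. By Ville's inequality, each of
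$$\sum X_t\le2\sum\bar X_t+\iota,\qquad\sum\bar X_t\le2\sum X_t+2\iota\tag{5}$$
holds at all times with probability at least $1-e^{-\iota}$.

### C.1 The KNR Case

Let $\Lambda_t$ be $HI$ plus the sum of $\phi\phi^\top$ over the transitions of the first $t$ episodes. Let $\hat W_t$ be the corresponding ridge estimate. The self-normalized bound of Kakade et al. (2020), also proved in Li et al. (2023, Appendix C), gives with probability at least $1-\delta/2$ that, for all $t\le T$,
$$\|(\hat W_t-W^*)\Lambda_t^{1/2}\|_2^2\le\beta:=C\big(H+\sigma^2d\ln(1+T)+\sigma^2\ln(2/\delta)\big).$$
For a phase starting after episode $\tau$, let $\mathcal C$ contain all $W$ with $\|W\|_2\le1$ that satisfy this inequality at time $\tau$. End the phase once $\det\Lambda_t>2\det\Lambda_\tau$. Then $K\le1+d\log_2(1+T)$, and $\Lambda_{t-1}\preceq2\Lambda_\tau$ in every episode $t$ of the phase.

Let $X_t=\sum_{h<H}\|\phi(s_h^t,a_h^t)\|_{\Lambda_{t-1}^{-1}}^2\le1$. The KL divergence from the true trajectory law of $\pi_t$ to its law in $P^t$ is at most $4\beta\bar X_t/\sigma^2$. By Pinsker's inequality, the $t$-th term of $\mathcal E$ is at most $\sqrt{8\beta\bar X_t}/\sigma$. Moreover,
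$$\sum_tX_t\le2\sum_t\ln(1+X_t)\le2\ln\frac{\det\Lambda_T}{\det\Lambda_0}\le2d\ln(1+T).$$
Applying (5) with $\iota=\ln(2/\delta)$ and Cauchy–Schwarz gives $\mathcal E=\tilde O(\sqrt{d(d+H/\sigma^2)T})$. Now (4) and Theorem 8 prove (a).

### C.2 The Low-rank Case

Put $\iota=\ln(3H|\mathcal M|^2/\delta)$. For $P,P'\in\mathcal M$, let $e_{t,h}(P,P')$ be the sum of $\mathrm{TV}^2(P(\cdot\mid s,a),P'(\cdot\mid s,a))$ over the first $t$ samples at step $h$. Let $\bar e_{t,h}(P,P')$ be the sum of the conditional means.

The Hellinger affinity is at most $1-\mathrm{TV}^2/2$. Hence the square root of the likelihood ratio of $P$ to $P_h^*$, multiplied by $\exp(\bar e_{t,h}(P,P_h^*)/2)$, is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ the bounds (5) hold for all pairs and steps, and every maximum likelihood estimate $\hat P_{t,h}$ satisfies $\bar e_{t,h}(\hat P_{t,h},P_h^*)\le2\iota$. We work on this event.

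For a phase starting after round $\tau$, let
$$\mathcal C_h=\{P\in\mathcal M:e_{\tau,h}(P,\hat P_{\tau,h})\le5\iota\},\qquad\mathcal C=\prod_h\mathcal C_h.$$
By (5), $P_h^*\in\mathcal C_h$. Each pair in $\mathcal C_h$ has $e_{\tau,h}\le20\iota$, and so $\bar e_{\tau,h}\le42\iota$. End the phase once some pair in some $\mathcal C_h$ has $e_{t,h}>200\iota$. That pair then has $\bar e_{t,h}>99\iota$. Throughout the phase, every pair has $e_{t,h}\le200\iota+1$ and hence $\bar e_{t,h}\le404\iota$.

We count the phases ended by a fixed step $h$. Express the true laws $p_h^\pi$ in a barycentric spanner, with coefficient vectors $\alpha(\pi)\in[-1,1]^d$. For each pair of kernels there is $y\in[0,1]^d$ such that $\bar e_{t,h}=\sum_{i\le t}\alpha(\pi_i)\cdot y$, and every term is nonnegative.

Let $a_\ell$ be the sum of $\alpha(\pi_i)$ over the $\ell$-th such phase, and let $y_\ell$ belong to the pair that ended it. Then
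$$a_\ell\cdot y_\ell\ge57\iota,\qquad\sum_{i<\ell}|a_i\cdot y_\ell|\le42\iota.$$
For $G_\ell=I/d+\sum_{i<\ell}a_ia_i^\top$, we get $y_\ell^\top G_\ell y_\ell\le1+(42\iota)^2\le(57\iota)^2$. By Cauchy–Schwarz, $a_\ell^\top G_\ell^{-1}a_\ell\ge1$, so each such phase at least doubles $\det G_\ell$. Since $\sum_\ell\|a_\ell\|^2\le dT^2$, summing over $h$ gives
$$K\le1+dH\log_2(1+dT^2).$$

Finally, coupling the trajectories bounds the $t$-th term of $\mathcal E$ by $2\sum_h\mathbb E_{\pi_t,P^*}\mathrm{TV}(P_h^t,P_h^*)$. Replacing the action at step $h$ by a uniform one costs a factor $A$ in the expected squared distance. Each phase contributes at most $404\iota$ to the resulting sum at each step. By Cauchy–Schwarz, $\mathcal E\le2H\sqrt{404\iota AKT}$. Substituting this and $N=\lceil D\ln(6T)\rceil$ into (4) proves (b). ∎
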